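# The Optimal Order of Multi-Point Methods for Symmetric Zeros of Any Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We call a zero of a real analytic function symmetric if the function is odd or even about it. For every $n\ge2$, we construct a method without memory that uses $n$ function values, needs no knowledge of the multiplicity, and has order
$$\sigma_n=3,\ 9,\ 25,\ 67,\ 231,\ 791,\ 2703,\dots$$
at every symmetric zero. These numbers satisfy $\ln\sigma_n=n\ln n-n\ln\ln n-n+o(n)$. They therefore exceed the Kung–Traub order $2^{n-1}$ by more than any exponential factor. We prove that, for each multiplicity, $\sigma_n$ is the maximal order of methods without memory that have Borel rules and Hermite information. When derivatives of bounded order may be evaluated in any pattern, as in Jarratt-type schemes, we determine the maximal order up to a factor $\exp O(n)$.

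**Keywords:** efficiency index; multiple zeros; symmetric zeros; Kung–Traub bound; optimal order of convergence

## 1. Introduction

Many models in science and engineering lead to a scalar equation
$$f(x)=0, \tag{1}$$
whose zero $r$, of multiplicity $m\ge1$, must be found by iteration. An iteration is judged by the order $p$ that it obtains from $n$ evaluations per step, or by its efficiency index $p^{1/n}$.

Kung and Traub [1] constructed methods without memory of order $2^{n-1}$ for simple zeros and conjectured that none is faster. Woźniakowski [2] proved the bound for Hermite information, and Colbrook [3] recently proved it in general. Methods for multiple zeros are called optimal when they reach the same number. Li et al. [4] and Zhou et al. [5] obtained order four from schemes of the form
$$y=x-\frac{2m}{m+2}\frac{f(x)}{f'(x)},\qquad \hat x=x-R\!\left(\frac{f'(y)}{f'(x)}\right)\frac{f(x)}{f'(x)}. \tag{2}$$
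Behl et al. [6] derived a family of this form from Schröder's method [7].

The first test equation in [6], $x+\cos x-\pi/2=0$, behaves differently from the others. In Table 1 of that paper, seven of the eight fourth-order methods have computational order five. The zero of this equation is *symmetric*, meaning that
$$f(r-t)=(-1)^m f(r+t)\quad\text{for all small }t. \tag{3}$$
At such a zero the iteration function (2) is odd about $r$, so its fourth-order error term vanishes. Gains of this kind are familiar: Newton's method is cubic at a simple zero with $f''(r)=0$ (see Gerlach [8]). However, these schemes were not designed for symmetric zeros, and the bound of [3] does not apply to this smaller class.

We ask for the best order available when the zero is known to be symmetric. Define
$$Q_0(a)=1,\qquad Q_{j+1}(a)=aQ_j(a)+\sum_{i=0}^{j-1}Q_i(a),\qquad \sigma_n=\max_{2\le a\le n}\bigl(2Q_{n-a+1}(a)-1\bigr), \tag{4}$$
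where the maximum is over integers $a$. Theorem 1 attains order $\sigma_n$ with $n$ values of $f$. Like Schröder's method, the scheme does not need the multiplicity. Theorem 2 shows that no method without memory with Borel rules and Hermite information does better, even if $m$ is known. For non-Hermite data of bounded derivative order, such as those in (2), it gives the same bound up to a factor $\exp O(n)$. Thus the best efficiency index, which is below $2$ for general simple zeros, grows like $n/\ln n$ for symmetric ones.

The reason is that a value of $f$ near the mirror point $2r-x$ is, up to sign, a value of $f$ near $x$. A block of $a$ evaluations at or very near $x$ can therefore be reused. Each later evaluation, made at the current estimate of the mirror point, multiplies the order by more than $a$.

Several ingredients are classical. Inverse interpolation is used as in [1], and the passage to $f^{1/m}$ is Schröder's approach as described by Petković and Petković [9]. The iteration $x+\sin x$ for $\pi$ illustrates how derivatives known at the solution give high order from one evaluation. In the upper bound, the idea of keeping the zero away from a finite set determined by the next node is taken from [3].

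## 2. Development of the Methods

A *method with $n$ evaluations* starts from $x$ and chooses real nodes $x_1,\dots,x_n$ in turn. At each node it receives one value of $f$ or of a derivative, and finally it returns $\hat x$. Every choice is a Borel function of $x$ and of the values already received. Nothing else is retained between steps, and a method that stops early is padded with unused evaluations.

The information is *Hermite* if the value received at $x_k$ is $f^{(\mu)}(x_k)$, where $\mu$ is the number of earlier nodes equal to $x_k$. This covers derivative-free methods.

A method has *order $p$ at symmetric zeros of multiplicity $m$* if the following holds for every real analytic $f$ on an open interval with such a zero $r$: the step is defined for all $x\ne r$ near $r$, and $\hat x-r=O(|e|^p)$, where $e=x-r$. The constant and the neighbourhood may depend on $f$. We write $A\asymp B$ if $|A/B|$ is bounded above and away from zero.

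For $a\ge2$ and $j\ge1$, Equation (4) gives
$$\sum_{i<j}Q_i\le Q_j,\qquad aQ_{j-1}\le Q_j\le(a+1)Q_{j-1}. \tag{5}$$

By (3), the function $H(t)=\pm\operatorname{sgn}(t-r)|f(t)|^{1/m}$ is analytic near $r$, is odd about $r$, and has a simple zero there. We choose the sign so that $H(x)>0$. Inverting an odd function gives an odd function, so
$$t-r=H(t)\,G\bigl(H(t)^2\bigr) \tag{6}$$
with $G$ analytic near $0$. Given $H_i=H(x_i)$ with distinct squares $W_i=H_i^2$, put
$$w_i=\frac1{H_i\prod_{j\le k,\,j\ne i}(W_i-W_j)},\qquad \Delta_k=\sum_{i=1}^k w_i,\qquad r_k=\frac1{\Delta_k}\sum_{i=1}^k w_ix_i. \tag{7}$$
Equivalently, we interpolate the points $(H_i,x_i)$ by a constant $r_k$ plus an odd polynomial of degree at most $2k-3$. Equation (6) expresses the error through a divided difference:
$$r_k-r=\frac{G[W_1,\dots,W_k]}{\Delta_k}. \tag{8}$$

Fix integers $a\ge2$ and $b\ge0$, and let $J=2Q_{b+1}(a)$. The scheme $M(a,b)$ consists of the following steps.

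1. With $h=|f(x)|^J$, evaluate $f$ at $x_i=x+(i-1)h$ for $1\le i\le a$.
2. If $m$ is unknown, take the integer nearest to $\ln|f(x)|\big/\ln\bigl|f(x)/f[x_1,x_2]\bigr|$. This is a difference form of Traub's estimate [10].
3. Put $H_i=|f(x_i)|^{1/m}$ for $i\le a$, and compute $r_a$.
4. For $k=a,\dots,a+b-1$, put
$$x_{k+1}=2r_k-x,\qquad H_{k+1}=-|f(x_{k+1})|^{1/m}. \tag{9}$$
If $|H_{k+1}+H_1|\le H_1^{J-1}$, return $r_k$. Otherwise compute $r_{k+1}$.
5. Return $r_{a+b}$.

**Theorem 1.** *The scheme $M(a,b)$ uses at most $a+b$ values of $f$ and has order $2Q_{b+1}(a)-1$ at symmetric zeros of every multiplicity. Hence order $\sigma_n$ is attained with $n$ function values for every $n\ge2$. Moreover,*
$$\ln\sigma_n=n\ln n-n\ln\ln n-n+o(n). \tag{10}$$

**Proof.** Since $h=O(|e|^J)$ and $J\ge4$, we have $f[x_1,x_2]\sim f'(x)$. The quotient in Step 2 is therefore $(m\ln|e|+O(1))/(\ln|e|+O(1))$, so it gives the correct $m$ for small $e$. The numerator in (8) is bounded, and it remains to bound $|\Delta_k|$ from below.

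Let $\psi(W)=W^{-1/2}$. By the mean value theorem for divided differences,
$$\Delta_a=\psi[W_1,\dots,W_a]\asymp|e|^{1-2a}.$$
Thus $r_a-r=O(|e|^{2Q_1-1})$.

Whenever $r_k-r=O(|e|^3)$, we have $x_{k+1}-r\sim-e$, so the sign in (9) is correct. By symmetry,
$$H_{k+1}+H_1=H(2r_k-x)-H(2r-x)\asymp r_k-r,$$
unless both sides vanish. An early return therefore has error $O(|e|^{J-1})$, as required. If there is no early return, then
$$D_{k+1}:=|W_{k+1}-W_1|\asymp|e|\,|r_k-r|,\qquad D_{k+1}\ge c|e|^J \tag{11}$$
for some $c>0$. In particular, for $i\le a$ we have $W_i-W_1=O(|e|^{J+1})=o(D_{k+1})$.

Let $k=a+j$ with $j\ge1$. Assume inductively that $D_{a+i}=O(|e|^{2Q_i})$ for $1\le i\le j$, and that $D_{i+1}=o(D_i)$ for $a<i<k$. For $j=1$ this follows from (11). The weights in (7) satisfy
$$|w_i|^{-1}\asymp|e|\,D_i^{\,a+k-i}\prod_{a<l<i}D_l\qquad(a<i\le k).$$
Hence $w_i=o(w_{i+1})$ for $a<i<k$. Since $H_i<0$ exactly when $i>a$,
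$$\Delta_k=\psi[W_1,\dots,W_k]+2\sum_{a<i\le k}w_i.$$
The first term is $O(|e|^{1-2k})$, which is $o(w_k)$ because each $D_i$ is $o(e^2)$. Thus $\Delta_k\sim2w_k$, and
$$r_k-r=O\Bigl(|e|\,D_k^{\,a}\prod_{a<l<k}D_l\Bigr)=O\bigl(|e|^{2Q_{j+1}-1}\bigr).$$
If the scheme continues, (11) gives $D_{k+1}=O(|e|^{2Q_{j+1}})$ and $D_{k+1}=o(D_k)$. This completes the induction.

Finally, (5) gives $a^j\le Q_j(a)\le(a+1)^j$. For fixed $c$, the function $(n+c-u)\ln u$ is maximal where $u(1+\ln u)=n+c$, so that $u\sim n/\ln n$. Its value there, and at the nearest integer, equals the right side of (10). ∎

## 3. Optimality of the Methods

**Theorem 2.** *Let $m\ge1$ and $n\ge2$. Suppose that a method with $n$ evaluations, as defined in Section 2, has order $p$ at symmetric zeros of multiplicity $m$.*

*(i) If its information is Hermite, then $p\le\sigma_n$.*

*(ii) If it evaluates derivatives of orders $0,\dots,\kappa-1$ in any pattern, then $p\le(4\kappa-2)^{n+1}\sigma_{n+2}$.*

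We run the method on a random polynomial. Lemmas 1 and 2 bound the attainable accuracy in terms of the distances between the nodes and their mirror images. Lemma 3 finds the best arrangement of those distances.

In case (i), put $\kappa=1$. In both cases, put $\gamma=2\kappa-1$ and consider
$$f=H^m,\qquad H(t)=(t-r)P\bigl((t-r)^2\bigr),\qquad \deg P<\kappa n, \tag{12}$$
on the interval $|t-r|<1/8$. If $P(0)\ne0$, then $r$ is a symmetric zero of multiplicity $m$.

At a node that has occurred $\mu$ times before, we reveal the derivatives of $H$ of orders $\kappa\mu,\dots,\kappa\mu+\kappa-1$. After $k$ nodes, the revealed vector $Y\in\mathbb R^{\kappa k}$ is equivalent to $H$ modulo $\prod_{i\le k}(t-x_i)^\kappa$. It determines every value that the method has requested.

We replace by $x$ any undefined choice and any node with $|x_i-x|>1/4$. For each fixed function (12) with $P(0)\ne0$, this changes nothing once $x$ is close to $r$.

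Let $0<\varepsilon\le1/8$, $|x-r|\le\varepsilon$ and $z_i=x_i-r$, so that $|z_i|<1/2$. With $w$ running through the list of $2k$ points $\pm z_1,\dots,\pm z_k$, define
$$d_i=\min_{j\le k}|z_i+z_j|,\qquad \Pi_i=\prod_w\max(d_i,|z_i-w|),\qquad \Gamma_k=\min\Bigl(\varepsilon,\ \min_{i\le k}\frac{\Pi_i}{d_i}\Bigr). \tag{13}$$
Put $\Gamma_0=\varepsilon$, and put $\Gamma_k=0$ if some $d_i$ vanishes. Two factors of $\Pi_i$ equal $d_i$ and the others are at most $1$, so
$$\Pi_i\le d_i^2,\qquad \Gamma_k\le d_i. \tag{14}$$
Below, $c$ and $C$ are positive constants depending only on $n$ and $\kappa$. Polynomials carry the Euclidean norm of their coefficients.

**Lemma 1.** *If $k\ge1$ and $\Gamma_k>0$, there is a real odd polynomial $S$ of degree less than $2\kappa k$ such that*
$$S(u)\equiv1\ \bmod\ \prod_{i\le k}(u-z_i)^\kappa,\qquad \|S\|\le C\Gamma_k^{-\gamma}.$$

**Proof.** Let $S$ be the Hermite interpolant, at the zeros of $\Omega(u)=\prod_{i\le k}(u^2-z_i^2)^\kappa$, of the function equal to $1$ near the $z_i$ and to $-1$ near the $-z_i$. By uniqueness, $S$ is real and odd.

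Choose $\rho_i\in[d_i/4,d_i/2]$ at distance at least $d_i/(20k)$ from each of the $2k$ numbers $|z_i-w|$. On the circle $|\zeta-z_i|=\rho_i$ we then have
$$|\zeta-w|\ge\frac{\max(d_i,|z_i-w|)}{20k},$$
and hence $|\Omega(\zeta)|\ge c\,\Pi_i^\kappa$. The union $U$ of the corresponding discs contains every $z_i$ and no $-z_j$. Hermite's formula gives
$$\frac{1+S(u)}2=\frac1{2\pi\mathrm i}\oint_{\partial U}\frac{\Omega(\zeta)-\Omega(u)}{\zeta-u}\,\frac{d\zeta}{\Omega(\zeta)}.$$
The first quotient in the integrand is a polynomial in $u$ with bounded coefficients. Therefore $\|S\|\le1+C\sum_i d_i\Pi_i^{-\kappa}$. By (14),
$$d_i\Pi_i^{-\kappa}\le(d_i/\Pi_i)^{2\kappa-1}\le\Gamma_k^{-\gamma}.\qquad∎$$

Now choose $r$, $\xi$ and $P$ independently. Let $r$ have the standard Cauchy distribution, let $\xi$ be uniform on $[-1,1]$, and let $P\in\mathbb R^{\kappa n}$ have a density $\varpi$ proportional to $(1+\|P\|)^{-\kappa n-1}$. Start the method at $x=r+\varepsilon\xi$.

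**Lemma 2.** *Let $0\le k\le n$, and let $g$ be a Borel function of $x$ and of the data $Y$ from the first $k$ nodes. For every $\delta>0$,*
$$\Pr\bigl(|r-g|\le\delta\,\Gamma_k^{\gamma}\bigr)\le C\delta.$$

**Proof.** The case $k=0$ is immediate. For $k\ge1$, fix the nodes, regard $\Gamma_k$ as a function of $r$, and let $\Lambda_r$ be the linear map $P\mapsto Y$.

*Changing the centre.* Suppose that $\Gamma_k(r)>0$, and write a polynomial $F$ in $u=t-r$ as $F_{\rm odd}+F_{\rm even}$. By Lemma 1, the odd polynomial
$$F_{\rm odd}+(SF_{\rm even}\bmod\Omega) \tag{15}$$
has the same data as $F$. If $\deg F<2\kappa n$, it has the form required of $H$ in (12). Hence $\Lambda_r$ is surjective, except possibly when $r$ is one of the midpoints $(x_i+x_j)/2$.

Let $r,r'\in[x-\varepsilon,x+\varepsilon]$ satisfy
$$|r'-r|\le c_0\Gamma_k(r)^\gamma, \tag{16}$$
where $c_0\le1/4$ is a small constant. By (14), passing from $r$ to $r'$ changes each $|z_i+z_j|$ by a factor between $1/2$ and $3/2$. The differences $z_i-z_j$ do not change. Thus $\Gamma_k(r')\asymp\Gamma_k(r)$.

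Apply (15), with centre $r'$, to $H=(u+\eta)P((u+\eta)^2)$, where $u=t-r'$ and $\eta=r'-r$. Both $H_{\rm even}$ and $H_{\rm odd}-uP(u^2)$ have norm at most $C|\eta|\|P\|$. We obtain a linear map $A$ on $\mathbb R^{\kappa n}$ with
$$\Lambda_{r'}A=\Lambda_r,\qquad \|A-I\|\le C|\eta|\,\Gamma_k(r)^{-\gamma}\le\tfrac12,$$
provided that $c_0$ is small enough.

The density of $AP$ is then within a constant factor of $\varpi$. Let $q_r$ be the density of $\Lambda_rP$, which is positive and continuous. It follows that, under (16),
$$C^{-1}q_r(Y)\le q_{r'}(Y)\le Cq_r(Y)\quad\text{for every }Y. \tag{17}$$

*Adaptive nodes.* For the actual method, the joint density of $(x,r,Y)$ is
$$\frac{\mathbf 1_{|x-r|\le\varepsilon}}{2\varepsilon\,\pi(1+r^2)}\,q_r(Y), \tag{18}$$
where $q_r$ is formed with the nodes determined by $(x,Y)$. This is the usual conditioning argument for adaptive linear information (cf. [11]), and it follows by induction on $k$. Given $(x,r,Y)$, the vector $P$ has density proportional to $\varpi$ on the affine space $\{\Lambda_rP=Y\}$. The next node is constant on this space, so Fubini's theorem gives both this assertion and (18) for $k+1$. For each $(x,Y)$ only finitely many $r$ are midpoints, so the exceptional cases have probability zero.

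*The estimate.* We may assume that $\delta\le c_0/2$. Fix $(x,Y)$, and let $E$ be the set of $r\in[x-\varepsilon,x+\varepsilon]$ with $\Gamma_k(r)>0$ and $|r-g|\le\delta\Gamma_k(r)^\gamma$. Suppose that $r_0\in E$.

Any two points of $E$ satisfy (16) in one order or the other. Hence $E$ has length at most $C\delta\Gamma_k(r_0)^\gamma$. By (17), the density (18) on $E$ is comparable to its value at $r_0$. The density is also comparable to that value on a subinterval of $[x-\varepsilon,x+\varepsilon]$ with endpoint $r_0$ and length $c_0\Gamma_k(r_0)^\gamma$. The conditional probability of $E$ is therefore at most $C\delta$. ∎

Take $\varepsilon=2^{-\nu}$ and $\delta=\nu^{-2}$ for $\nu\ge3$. Apply Lemma 2 to the midpoints $g=(x_{k+1}+x_i)/2$ and to $g=\hat x$. By the Borel–Cantelli lemma, almost surely we have, for all large $\nu$,
$$|z_{k+1}+z_i|>\nu^{-2}\Gamma_k^\gamma\quad(i\le k+1\le n),\qquad |\hat x-r|>\nu^{-2}\Gamma_n^\gamma. \tag{19}$$

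Fix such a triple $(r,\xi,P)$ with $\xi\ne0$ and $P(0)\ne0$. Pass to a subsequence along which
$$v(u)=\lim\frac{\ln|u|}{\ln\varepsilon}\in[0,\infty]$$
exists for all $u=z_i\pm z_j$, with $v(0)=\infty$. These exponents satisfy $v(u+u')\ge\min(v(u),v(u'))$, with equality if $v(u)\ne v(u')$. Put $s_i=v(z_i)=v(2z_i)$.

By (13), the exponent of $\Gamma_k$ is $\theta_k=\max(1,I_1,\dots,I_k)$, where
$$\ell_i=\max_{j\le k}v(z_i+z_j),\qquad I_i=\sum_w\min\bigl(\ell_i,v(z_i-w)\bigr)-\ell_i. \tag{20}$$
These quantities are finite, by induction from (19). Since $|x-r|=|\xi|\varepsilon$, Equation (19) gives
$$v(z_{k+1}+z_i)\le\gamma\theta_k\quad(i\le k+1\le n),\qquad p\le\gamma\theta_n. \tag{21}$$

**Lemma 3.** *If $\gamma=1$, then $\theta_n\le\sigma_n$. In general, $\gamma\theta_n\le(2\gamma)^{n+1}\sigma_{n+2}$.*

**Proof.** Call node $k$ a *record* if adding it strictly increases
$$\max\Bigl(1,\ \max_{i,j\le k}v(z_i+z_j)\Bigr),$$
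and call it *ordinary* otherwise. Let $1=L_0<L_1<\cdots$ be the successive values of this maximum. If node $k$ is the $j$th record, then
$$v(z_k\pm z_l)\le L_j\qquad(l<k). \tag{22}$$
For the plus sign this is the definition. For the minus sign, take $k'\le k$ with $v(z_k+z_{k'})=L_j$. If $v(z_k-z_l)>L_j$, replace $z_k$ by $z_l$ in this sum, twice if $k'=k$. This gives a sum of two earlier nodes with exponent $L_j$, a contradiction.

Suppose that the first $k$ nodes comprise $a$ ordinary nodes and $b$ records, and fix $i\le k$. Let $N(\ell)$ count the points $w$ with $v(z_i-w)\ge\ell$. By (20),
$$I_i\le\int_0^{L_b}(N(\ell)-1)\,d\ell. \tag{23}$$
Say that node $l$ is *present* at level $\ell$ if $z_l$ or $-z_l$ is counted in $N(\ell)$. We use three facts.

- (A) If $\ell>L_{j-1}$, at most one node among node $1$ and the first $j-1$ records is present. This follows from (22).
- (B) If $\ell>s_i$, each node contributes at most one point. Otherwise $s_l\ge\ell$, and then $s_i\ge\ell$.
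- (C) If $s_l<s_i$, node $l$ is present only for $\ell\le s_l$, since $v(z_i\pm z_l)=s_l$.

Let $\gamma=1$. By (21), $s_1\le1$. Hence $\theta_1=1$, and nodes $1$ and $2$ are ordinary, with $s_1,s_2\le1$. We prove by induction on $k\ge2$ that
$$\theta_k\le2Q_{b+1}(a)-1. \tag{24}$$
If $b\ge1$, let $\alpha$ be the number of ordinary nodes before the last record, so that $2\le\alpha\le a$. Each $Q_j$ is a polynomial with nonnegative coefficients. The induction hypothesis and (21) therefore give
$$L_j+1\le2Q_j(\alpha)\le2Q_j(a)\qquad(0\le j\le b). \tag{25}$$
On $(0,1]$ we use the trivial bound $N\le2(a+b)$.

*Case 1: $s_i\le1$.* This includes the case $b=0$. By (A) and (B), $N-1\le a+b-j$ on $(L_{j-1},L_j]$. Summation by parts in (23) gives
$$I_i+1\le a(L_b+1)+\sum_{j=0}^{b-1}(L_j+1)\le2Q_{b+1}(a).$$

*Case 2: $1<s_i\le L_{b-1}$.* Here $b\ge2$. By (C), nodes $1$ and $2$ are absent for $\ell>1$. Let $\ell\in(L_{j-1},L_j]$. If $\ell>s_i$, then (A) and (B) give $N\le a+b-j$. If $\ell\le s_i$, the first $j-1$ records are absent by (C), so $N\le2(a+b-j-1)$.

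Hence $N-1\le2(a+b-j)-3$ for $j<b$, and $N-1\le a-1$ for $j=b$. It follows that
$$I_i\le4+2\sum_{j=1}^{b-2}L_j+aL_{b-1}+(a-1)L_b.$$
Writing $Q_j=Q_j(a)$, we obtain from (25) and (4)
$$\frac{I_i+1}2\le2\sum_{j=0}^{b-2}Q_j+aQ_{b-1}+(a-1)Q_b=aQ_b+\sum_{j=0}^{b-2}Q_j\le Q_{b+1}.$$

*Case 3: $b\ge1$ and $s_i>L_{b-1}$.* By (C), a node $l$ before the last record contributes at most $2s_l$ to the sum in (20). Each of the other $a-\alpha+1$ nodes contributes at most $2\ell_i$. Therefore
$$I_i\le4+2\sum_{j=1}^{b-1}L_j+2(\alpha-2)L_{b-1}+(2a-2\alpha+1)L_b.$$
Writing now $Q_j=Q_j(\alpha)$, we obtain from (25) and (5)
$$\frac{I_i+1}2\le2\sum_{j=0}^{b-1}Q_j+2(\alpha-2)Q_{b-1}+(2a-2\alpha+1)Q_b\le Q_{b+1}(\alpha)+2(a-\alpha)Q_b(\alpha).$$
By convexity, the right side is at most $Q_{b+1}(a)$ provided that $Q'_{b+1}(\alpha)\ge2Q_b(\alpha)$. For $b=1$ this is an equality. For $b\ge2$ it follows inductively from
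$$Q'_{b+1}\ge Q_b+\alpha Q_b'\ge Q_b+2\alpha Q_{b-1}\ge2Q_b.$$
This proves (24), and hence $\theta_n\le\sigma_n$.

For general $\gamma$, fact (A) alone gives $N\le2(a+b-j+2)$ on $(L_{j-1},L_j]$. Thus
$$\theta_k\le2\Bigl((a+2)L_b+\sum_{j<b}L_j\Bigr).$$
Let $a$ and $b$ now be the counts for all $n$ nodes. Induction with (21) gives $L_j\le(2\gamma)^jQ_j(a+2)$, and then
$$\gamma\theta_n\le(2\gamma)^{b+1}Q_{b+1}(a+2)\le(2\gamma)^{n+1}\sigma_{n+2}.\qquad∎$$

**Proof of Theorem 2.** Combine the inequality $p\le\gamma\theta_n$ in (21) with Lemma 3. ∎

## 4. Particular Forms

Let $m$ be known. The first $a$ values in $M(a,b)$ may be replaced by $f(x),\dots,f^{(a-1)}(x)$, with confluent interpolation in (7). The proof of Theorem 1 applies with $W_1=\dots=W_a$. An early return is then needed only when $H_{k+1}+H_1=0$, in which case $r_k=r$.

**Case 1.** For $(a,b)=(2,0)$, we recover the modified Newton step $\hat x=x-mf(x)/f'(x)$, of order $\sigma_2=3$ at symmetric zeros.

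**Case 2.** For $(a,b)=(2,1)$, put
$$u=m\frac{f(x)}{f'(x)},\qquad y=x-2u,\qquad \tau=\left|\frac{f(y)}{f(x)}\right|^{1/m}.$$
Scale $H(x)$ to $1$ and fit $t=\hat x+\beta_1H+\beta_3H^3$. The conditions are
$$x-\hat x=\beta_1+\beta_3,\qquad u=\beta_1+3\beta_3,\qquad y-\hat x=-\beta_1\tau-\beta_3\tau^3.$$
They give
$$\hat x=x-u\left[1+\frac{2(1-\tau)}{(1+\tau)^2(2-\tau)}\right]. \tag{26}$$
This scheme uses three evaluations and has order $\sigma_3=9$ at symmetric zeros.

To find its error constant, scale $H$ instead so that $G(W)=1+g_1W+g_2W^2+\cdots$. Then $W_3-W_1=8g_1e^4+O(e^6)$. Equation (8), with $\Delta_3\sim2w_3$, gives
$$\hat x-r=-32g_1^2g_2\,e^9+o(e^9). \tag{27}$$

**Case 3.** For $a=2$ and $b=n-2$, the scheme uses one value of $f'$ and $n-1$ values of $f$. Since $Q_{j+1}(2)=3Q_j(2)-Q_{j-1}(2)$, its order at symmetric zeros is $2F_{2n-1}-1$, where $F_j$ denotes the Fibonacci numbers. This equals $\sigma_n$ for $n\le5$.

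## 5. Numerical Illustration

Table 1 lists the values obtained from (4).

**Table 1.** Maximal order at symmetric zeros for Hermite information.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $2^{n-1}$ | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 256 | 512 |
| $\sigma_n$ | 3 | 9 | 25 | 67 | 231 | 791 | 2703 | 11625 | 50023 |
| best $a$ | 2 | 2 | 2 | 2, 3 | 3 | 3 | 3 | 4 | 4 |
| $\sigma_n^{1/n}$ | 1.73 | 2.08 | 2.24 | 2.32 | 2.48 | 2.59 | 2.69 | 2.83 | 2.95 |

**Example 1.** Consider $f(x)=x+\cos x-\pi/2$ from [6], with $r=\pi/2$ and $m=3$. Here $f(r+t)=t-\sin t$. Inverting $H=(6(t-\sin t))^{1/3}$ gives
$$t=H+\frac{H^3}{60}+\frac{H^5}{1400}+\cdots.$$
By (27), the scheme (26) has error $-e^9/157500+o(e^9)$.

At the starting point $x=1.5$ used in [6], this leading term is about $2.8\times10^{-16}$. The figure comes from the error equation and is not a machine result. The new schemes of [6], which also use three evaluations, have error $2.2\times10^{-9}$ after one step.

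**Remark 1.** The bound in Theorem 2 is not caused by exceptional functions. Its proof shows that every larger order fails for almost every polynomial in the family (12).

**Remark 2.** The stated orders require the symmetry (3) and exact arithmetic. The derivative-free form has very close nodes and needs high working precision, so the forms in Section 4 are more suitable for computation.

## 6. Concluding Remarks

For methods without memory that have Borel rules and Hermite information, the maximal order at symmetric zeros is exactly $\sigma_n$, for every $n\ge2$ and every multiplicity. Function values alone attain it, and the multiplicity need not be known. The symmetry that raised the order from four to five in [6] in fact permits order nine with three evaluations, and an unbounded efficiency index as $n$ grows.

For arbitrary patterns of derivatives of bounded order, the logarithm of the maximal order is $n\ln n-n\ln\ln n+O(n)$. We have not determined whether such non-Hermite information can exceed $\sigma_n$ itself.
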